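\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathbb{S}^*}
\newcommand{\Op}{\mathbb{O}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Lsc}{L^{\mathrm{sc}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{Convergent PAC Infinite-Time Safety Guarantees for Nondegenerate Stochastic Systems with Unknown Disturbance Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergent PAC Infinite-Time Safety Guarantees}
\institute{}
\maketitle

\begin{abstract}
We consider discrete-time systems with known continuous dynamics and i.i.d.\ disturbances whose law is unknown but has a known compact support. We ask how much of the infinite-time safety probability $V$ can be certified from $M$ samples with confidence $1-\delta$. We show that the probably approximately correct (PAC) bound of Wu, Ong and Xue tends to zero outside the maximal robust invariant set as $M$ grows. We then give a bound, based on stochastic barrier functions, that uses the same hypotheses, samples and confidence and is never smaller. Under two nondegeneracy assumptions, it converges to $V$ at every state whose trajectory almost surely avoids the boundary of the safe set and finitely many equilibria. Safe trajectories need not ever enter a robust invariant set. For polynomial systems satisfying these assumptions, an explicit procedure, given suitable inner approximations of the maximal robust invariant set, converges at every state. If the equilibria involved have negative Lyapunov exponents, its error is $O(\ln(2M/\delta)/\sqrt M)$ uniformly in the state, which is optimal in $M$ up to the logarithm. When the support has interior, the assumptions hold for almost every polynomial system of sufficiently high degree and, for laws with bounded density, for almost every such system with a prescribed interior equilibrium. Without the assumptions, convergence can be impossible for every PAC procedure.
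\end{abstract}

\section{Introduction}

A controller that runs indefinitely needs a safety guarantee with no time limit. For a stochastic system, the relevant quantity is the probability $V(x)$ that the trajectory from $x$ never leaves a safe set. When the disturbance law is known only through samples, lower bounds on $V$ are hard to obtain, because the statistical error made at each step can accumulate forever.

Wu, Ong and Xue \cite{wox} obtain a PAC guarantee by making only finitely many steps matter. They use a scenario program to certify that the trajectory enters a robust invariant set within $K$ steps, and they conclude that $V(x)\ge(1-\epsilon)^K$. Two gaps remain. First, the bound does not approach $V$: outside the maximal robust invariant set, it tends to zero as samples are added (Proposition~\ref{prop:collapse}). Second, the reduction itself can lose everything. Under multiplicative noise, safe trajectories may converge to an equilibrium without ever entering a robust invariant set (Example~\ref{ex:mult}). The conclusion of \cite{wox} leaves certification by stochastic barrier functions to future work.

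We carry out that certification and give conditions under which it recovers $V$. The main step is to describe the safe trajectories. Under our assumptions, those that never enter a robust invariant set converge to an equilibrium with a strictly negative Lyapunov exponent. Such convergence survives small errors in the law, so finitely many samples can certify it. The delicate case is a zero exponent, where we prove that convergence has probability zero.

Our contributions are the following.
\begin{enumerate}
\item \textbf{A stronger and convergent guarantee.} In the setting of \cite{wox}, we obtain a PAC bound that is at least theirs for every sample. Under Assumptions~\ref{as:steer} and~\ref{as:nondeg}, it converges to $V$ up to the probability of landing exactly on the boundary of the safe set or on a non-attracting equilibrium (Theorem~\ref{thm:main}).
\item \textbf{An explicit procedure with a near-optimal rate.} For polynomial systems satisfying these assumptions, and given suitable target sets that depend only on the dynamics, we obtain convergence at every state. With negative exponents, the error is $O(\ln(2M/\delta)/\sqrt M)$ uniformly in the state (Theorem~\ref{thm:poly}). No procedure beats $M^{-1/2}$ in general (Example~\ref{ex:mult}).
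\item \textbf{Scope of the assumptions.} They hold for almost every polynomial system in the two families of Theorem~\ref{thm:generic}. On the other hand, a scalar quadratic system violating Assumption~\ref{as:nondeg} has states with $V$ arbitrarily close to one at which every PAC procedure returns zero with probability at least $1-\delta$ (Example~\ref{ex:imposs}).
\end{enumerate}

\subsection*{Related Work}

\noindent\textbf{Model-based certification.} Supermartingale bounds on exit probabilities go back to Kushner \cite{kushner} and underlie stochastic barrier certificates \cite{prajna}. Tkachev and Abate \cite{tkachev} identified the role of absorbing sets in infinite-horizon safety, and \cite{xueong} gives converse theorems for reach-avoid certificates. These works take the law as known.

\noindent\textbf{Data-driven certification.} The closest work is \cite{wox}, which builds on the finite-horizon results \cite{mathiesen,wwox}. Requiring a barrier inequality for all laws in an ambiguity set is a known idea; see Chen et al.\ \cite{chen} for finite horizons. Its soundness is routine, and our contribution is the convergence analysis at infinite horizon. Gracia et al.\ \cite{gracia} derive sound unbounded-horizon bounds from finite abstractions, and convergence of abstractions is studied in \cite{gl,zs,ismdp}. Example~\ref{ex:mult} shows that certificates with finitely many values can be useless for infinite-time safety even when the law is known. The simulation step in Section~\ref{sec:poly} is statistical model checking \cite{younes}, made uniform in the initial state.

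\noindent\textbf{Random dynamical systems.} Our proofs adapt several known ideas. Homogeneous Lyapunov functions of small degree are due to Khasminskii \cite{khas}. The corrected logarithm in Lemma~\ref{lem:repel} follows the analysis of diffusions near a fixed point by Baxendale and Stroock \cite{bs,bax}, and the recurrence argument is in the style of Lamperti \cite{lamperti}. Lemma~\ref{lem:steer} is a standard argument; compare Sumi \cite[Lemma~3.15]{sumi}. The lower bounds use two-point arguments familiar from one-sided inference \cite{donoho}.

\paragraph{Organization.} Section~\ref{sec:pre} states the problem and the bound of \cite{wox}. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:poly} treats polynomial systems, and Section~\ref{sec:ex} gives examples. The proofs are in Appendix~\ref{app}.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\inte A$, $\partial A$, $A^c$ for the interior, boundary and complement of $A$. A box is a product of intervals. For probability measures, $\|Q-Q'\|_\Box$ is the supremum of $|Q(A)-Q'(A)|$ over boxes $A$. A minimum of an empty family of $[0,1]$-valued functions equals $1$.

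\section{Preliminaries}\label{sec:pre}

\paragraph{System model.} As in \cite{wox}, let
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,d_k),\qquad k\in\mathbb N,
\end{equation}
where $f:\R^n\times\D\to\R^n$ is continuous and $\D\subset\R^q$ is compact. The $d_k$ are i.i.d.\ with an unknown law $P$ whose support is $\D$. The safe set $\X\subset\R^n$ is compact, and $f$, $\D$, $\X$ are known. We write $\PP_x$ for probabilities when $x_0=x$. Expectations are taken under $P$ unless another law appears as a subscript. The safety probability and the risk are
\[
V(x)=\PP_x[x_k\in\X\text{ for all }k\ge0],\qquad R(x)=1-V(x).
\]

A state can be \emph{steered} into a set if some finite, possibly empty, sequence of disturbances in $\D$ takes it there. A set $\mathbb S\subseteq\X$ is \emph{robust invariant} if $f(\mathbb S\times\D)\subseteq\mathbb S$. The maximal such set $\Sm$ is compact and consists of the states that cannot be steered into $\X^c$.

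\begin{problem}[Convergent PAC Certification]
Given $\delta\in(0,1)$ and i.i.d.\ samples $d^{(1)},\dots,d^{(M)}$ from $P$, output $L:\X\to[0,1]$. The procedure must be \emph{sound}: for every $P$ with support $\D$, with probability at least $1-\delta$ over the samples, $L\le V$ on $\X$. Subject to this, $V-L$ should tend to zero as $M\to\infty$.
\end{problem}

A sound procedure certifies each set $\{L\ge1-\epsilon'\}$ at risk level $\epsilon'$, which is the guarantee requested in \cite[Problem~1]{wox}.

\paragraph{The scenario bound.} We recall \cite[Theorem~2]{wox}. Fix a compact robust invariant set $\mathbb S$, a compact set $\widehat\X\supseteq\X\cup f(\X\times\D)$, and constants $\gamma>1$ and $\epsilon\in(0,1)$. Take a template of continuous functions that is linear in $m$ parameters ranging over a cube centered at $0$. Let $h$ optimize a linear objective, with a convex tie-break, subject to $h\le0$ on the closure of $\widehat\X\setminus\X$ and to every sample lying in
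\[
\mathbb G=\{d\in\D\mid h(f(x,d))\ge\gamma h(x)\text{ for all }x\in\X\setminus\mathbb S\}.
\]
Put $H=\sup_{\X\setminus\mathbb S}h$ and $K(x)=\lfloor\log_\gamma(H/h(x))\rfloor+1$. Define $\Lsc=1$ on $\mathbb S$, $\Lsc(x)=(1-\epsilon)^{K(x)}$ if $x\in\X\setminus\mathbb S$ and $h(x)>0$, and $\Lsc=0$ elsewhere. This is the best bound that the theorem gives at each state. It is sound when
\begin{equation}\label{eq:M}
M\ge\tfrac2\epsilon\left(\ln\tfrac1\delta+m\right).
\end{equation}

\begin{proposition}\label{prop:collapse}
For every $x\in\X\setminus\Sm$, the probability that $\Lsc(x)>0$ tends to zero as $M\to\infty$. This holds even if $\mathbb S$, $\gamma$, $\epsilon$ and the template vary with $M$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:main}. \qed\end{proof}

\section{Convergent PAC Infinite-Time Safety Certification}\label{sec:main}

We first describe where safe trajectories go, and then turn this description into certificates.

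\subsection{From Infinite-Time Safety to Invariant Sets and Equilibria}

\begin{definition}[Smooth Equilibrium]
A point $z$ is a smooth equilibrium if there are $r_0,c>0$ and a continuous map $A_z:\D\to\R^{n\times n}$ such that every $x$ with $|x-z|\le r_0$ lies in $\X$ and satisfies
\[
|f(x,d)-z-A_z(d)(x-z)|\le c|x-z|^2\qquad\text{for all }d\in\D.
\]
\end{definition}

Fix $\Lambda\ge\max\{1,\max_d\|A_z(d)\|\}$ and put $G_k=A_z(d_{k-1})\cdots A_z(d_0)$, with $G_0=I$. The \emph{Lyapunov exponent} $\lambda_z=\lim_k k^{-1}\ln\|G_k\|\in[-\infty,\infty)$ exists and is almost surely constant \cite{fk}. It depends on $P$ and is therefore unknown.

\begin{definition}[Nondegenerate Equilibrium]\label{def:nondeg}
A smooth equilibrium $z$ is nondegenerate if the semigroup $\Gamma$ generated by the invertible matrices among $A_z(d)$, $d\in\D$,
\begin{enumerate}
\item[(a)] preserves no finite union of proper nonzero subspaces;
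\item[(b)] contains a matrix with an algebraically simple eigenvalue whose modulus exceeds that of all its other eigenvalues;
\item[(c)] contains a matrix whose spectral radius is not $1$.
\end{enumerate}
\end{definition}
For $n=1$, this says only that $A_z(d)\notin\{0,1,-1\}$ for some $d$.

\begin{assumption}\label{as:steer}
There are an open set $\Op\subseteq\Sm$ and a finite set $\Z$ of smooth equilibria, either of which may be empty, such that every state of $\X\setminus\Z$ can be steered into $\Op\cup\X^c$.
\end{assumption}

\begin{assumption}\label{as:nondeg}
Each $z\in\Z$ with $\lambda_z\ge0$ is nondegenerate, $A_z(d)$ is almost surely invertible, and $\E\|A_z(d)^{-1}\|^\alpha<\infty$ for some $\alpha>0$.
\end{assumption}

Assumption~\ref{as:steer} does not involve $P$. Assumption~\ref{as:nondeg} holds for every $P$ if all $z\in\Z$ are nondegenerate and all $A_z(d)$ are invertible. Neither assumption is needed for soundness. We write $\Z_-=\{z\in\Z\mid\lambda_z<0\}$.

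\begin{lemma}[Non-attracting Equilibria]\label{lem:repel}
Let $z$ have $\lambda_z\ge0$ and satisfy the conditions of Assumption~\ref{as:nondeg}. Then $\PP_x[x_k\to z\text{ and }x_k\ne z\text{ for all }k]=0$ for every $x$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:fate}. \qed\end{proof}

\begin{theorem}[Structure of Safe Trajectories]\label{thm:fate}
Under Assumptions~\ref{as:steer} and~\ref{as:nondeg}, from every initial state, almost every trajectory that stays in $\X$ forever either enters $\Op\cup\Z$ or converges to a point of $\Z_-$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:fate}. \qed\end{proof}

\subsection{PAC Stochastic Barrier Certification}

\begin{definition}[$\Q$-Barrier]
Let $\Q$ be a set of probability measures on $\D$. A Borel function $B:\R^n\to[0,1]$ is a $\Q$-barrier if $B=1$ on $\X^c$ and
\[
\E_Q[B(f(x,d))]\le B(x)\qquad\text{for all }x\in\X,\ Q\in\Q.
\]
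\end{definition}

If $P\in\Q$, then $B(x_k)$ is a nonnegative supermartingale, and Ville's inequality gives $R\le B$. The minimum of finitely many $\Q$-barriers is a $\Q$-barrier. The next lemma provides a barrier near an attracting equilibrium that tolerates errors in the law.

\begin{lemma}[Local Barrier]\label{lem:local}
Let $z$ be a smooth equilibrium with $\E\|G_N\|^{1/N}\le\theta<1$ for some $N\ge1$. Put
\begin{equation}\label{eq:r}
\kappa=\frac{1-\theta}{3N\Lambda},\qquad r=r(N,\theta)=\min\{r_0,\kappa^N/c\}.
\end{equation}
There are $\zeta>0$ and a continuous $B_z:\R^n\to[0,1]$ such that
\begin{gather}
\min\{1,(|x-z|/r)^{1/N}\}\le B_z(x)\le N\Lambda(|x-z|/r)^{1/N},\label{eq:size}\\
\E_Q[B_z(f(x,d))]\le(1-\kappa)B_z(x)\quad\text{if }B_z(x)<1,\ \|Q-P\|_\Box\le\zeta.\label{eq:contract}
\end{gather}
In particular, $B_z$ is a barrier for these $Q$. If $\lambda_z<0$, then such a $\theta$ exists for every sufficiently large $N$.
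\end{lemma}
\begin{proof} See Appendix~\ref{app:main}. \qed\end{proof}

Let $\widehat P_M$ be the empirical law of the samples, and define
\begin{gather*}
\eta^\Box_M=4\sqrt{\frac{2q\ln(2M+1)+\ln(16/\delta)}{M}},\\
\Q_M=\{Q\mid\|Q-\widehat P_M\|_\Box\le\eta^\Box_M,\ Q(\mathbb G)\ge1-\epsilon\},\\
L_M(x)=1-\inf\{B(x)\mid B\text{ is a }\Q_M\text{-barrier}\}.
\end{gather*}

\begin{theorem}[Convergent PAC Infinite-Time Safety Guarantee]\label{thm:main}
Let $M$ satisfy \eqref{eq:M}.
\begin{enumerate}
\item[(i)] For every sample, $L_M\ge\Lsc$ on $\X$.
\item[(ii)] With probability at least $1-\delta$, we have $P\in\Q_M$, and hence $L_M\le V$ on $\X$.
\item[(iii)] Let Assumptions~\ref{as:steer} and~\ref{as:nondeg} hold and fix $\delta$. There are deterministic functions $e_M$ such that $V-L_M\le e_M$ whenever $P\in\Q_M$, and for every $x\in\X$,
\begin{equation}\label{eq:limit}
\limsup_{M\to\infty}e_M(x)\le\PP_x\big[x_k\in\partial\X\cup(\Z\setminus\Z_-)\text{ for some }k\big].
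\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \qed\end{proof}

\begin{remark}
Suppose that $\partial\X$ is Lebesgue null and that, for $P$-almost every $d$, preimages of null sets under $f(\cdot,d)$ are null. By Fubini's theorem, the right side of \eqref{eq:limit} then vanishes for almost every $x$.
\end{remark}

\begin{remark}
The constraint $Q(\mathbb G)\ge1-\epsilon$ is used only for (i). If it is omitted, (ii) and (iii) hold without \eqref{eq:M}, and no invariant set has to be supplied. Any single $\Q_M$-barrier is a valid certificate, however it was chosen from the data. We claim no running time for the optimization over all barriers.
\end{remark}

\section{Implementation for Polynomial Systems}\label{sec:poly}

For polynomial systems, simulation can replace the search over barriers. This also removes the exceptional term in \eqref{eq:limit}.

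\begin{assumption}\label{as:poly}
The map $f$ is polynomial and $\X$ is semi-algebraic. We are given a semi-algebraic target $\T_M\subseteq\Sm$, independent of the samples, and a finite set $\Z$ of smooth equilibria with common constants $r_0,c,\Lambda$.
\end{assumption}

Let $p$ be the total number of polynomials describing $\X$ and $\T_M$. Let $\Delta\ge2$ bound their degrees and that of $f$, and put $\nu=n+|\Z|$. Below, $N$ and $K$ range over the powers of two in $[1,M]$. For each such length $N$, we cut the sample into $J_N=\lfloor M/N\rfloor$ disjoint blocks of $N$ disturbances.

\paragraph{Step 1: terminal balls.} For each $z\in\Z$ and each $N$, let $\widehat\theta_{z,N}$ be the average of $\|G_N\|^{1/N}$ over the blocks plus $\Lambda\sqrt{\ln(4M|\Z|/\delta)/(2J_N)}$. With $r$ as in \eqref{eq:r}, set
\[
\rho_z=\max\{r(N,\widehat\theta_{z,N})(N\Lambda M)^{-N}\mid\widehat\theta_{z,N}<1\},
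\]
and $\rho_z=0$ if no $N$ qualifies. Let $\widehat\T=\T_M\cup\bigcup_{z\in\Z}\{x\mid|x-z|\le\rho_z\}$.

\paragraph{Step 2: simulation.} A block of length $K$ \emph{fails} from $x$ unless the trajectory it generates enters $\widehat\T$ at some time $k\le K$ without having left $\X$. Let $\widehat R_K(x)$ be the fraction of failing blocks. The output is
\begin{gather*}
\widehat L_M(x)=\max\Big\{0,\ 1-\frac1M-\min_K\Big(\sqrt{\widehat R_K(x)}+\eta_K\Big)^2\Big\},\\
\eta_K=2\sqrt{\frac{\nu\ln\big(16eM(K+1)(p+\nu)\Delta^{K+1}\big)+\ln(16M/\delta)}{J_K}}.
\end{gather*}
Evaluating $\widehat L_M(x)$ takes $O(M\log M)$ evaluations of $f$ and membership tests.

We call the targets \emph{exhaustive} if $p=O(M)$, $\Delta$ is independent of $M$, and each compact subset of $\Op$ lies in $\T_M$ for all large $M$. If $\Op$ is the interior of a semi-algebraic robust invariant set, such as one computed by the method of \cite{wox}, that set serves for all $M$. In general, the union of the first $M$ balls in an enumeration of the closed rational balls inside $\Op$ is exhaustive. Finding targets is a deterministic problem that does not involve $P$, and we do not address its cost.

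\begin{theorem}[PAC Guarantee of the Implementation]\label{thm:poly}
Under Assumption~\ref{as:poly}, the following hold on an event of probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\widehat L_M\le V$ on $\X$.
\item[(ii)] Suppose that Assumptions~\ref{as:steer} and~\ref{as:nondeg} hold with the given $\Z$ and that the targets are exhaustive. Then $V-\widehat L_M\le\widehat e_M$, where $\widehat e_M$ is deterministic and, for fixed $\delta$, tends to zero at every $x\in\X$.
\item[(iii)] If in addition $\Z=\Z_-$, which includes the case $\Z=\emptyset$, then
\[
\sqrt{1-\widehat L_M(x)}\le\sqrt{1-V(x)}+C\,\frac{\ln(2M/\delta)}{\sqrt M}\qquad\text{for all }x\in\X.
\]
The constant $C$ depends on the system, $P$ and the sequence of targets, but not on $x$, $M$ or $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:poly}. \qed\end{proof}

Part (iii) gives $\sup_\X(V-\widehat L_M)\le2C\ln(2M/\delta)/\sqrt M$. It is stronger for small risks: $O(\frac1{\epsilon'}\ln^2\frac2{\epsilon'\delta})$ samples certify, at level $\epsilon'$, \emph{every} state whose true risk is at most $\epsilon'/2$. The procedure needs to know neither $C$ nor the signs of the exponents.

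\begin{theorem}[Genericity of the Assumptions]\label{thm:generic}
Let $\D$ have nonempty interior and let $\Delta\ge2n(n+1)$. Let $\mathcal F$ be the space of polynomial maps $f$ of total degree at most $\Delta$, and let $\mathcal F_0$ be the subspace with $f(0,\cdot)\equiv0$. Take $\Op=\inte\Sm$.
\begin{enumerate}
\item[(i)] For Lebesgue-almost every $f\in\mathcal F$, Assumptions~\ref{as:steer} and~\ref{as:nondeg} hold with $\Z=\emptyset$, for every $P$ with support $\D$.
\item[(ii)] If $0\in\inte\X$, then for almost every $f\in\mathcal F_0$ they hold with $\Z=\{0\}$, for every $P$ with support $\D$ and a bounded density.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:generic}. \qed\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\begin{example}\label{ex:mult}
Let $x_{k+1}=d_kx_k$ and $\X=[-1,1]$, with $P$ uniform on $\D=[0,3/2]$. Here $\Sm=\{0\}$, and a trajectory from $x\ne0$ almost surely never reaches it. The reach-avoid probability used in \cite{wox} is thus zero at every $x\neq0$.

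A barrier with finitely many values is no better, even for $\Q=\{P\}$. If its minimum over $x\ne0$ were less than one, the set of nonzero minimizers would be an almost surely invariant subset of $\X$. This is impossible, since $V(x)<1$ for $x\neq0$.

In contrast, suppose that $P\in\Q_M$ and $\eta_M^\Box\le1/12$. Every $Q\in\Q_M$ then has mean at most $\frac34+\frac32\cdot2\eta^\Box_M\le1$. So $\min\{1,|x|\}$ is a $\Q_M$-barrier, and $L_M(x)\ge1-|x|$. Moreover, $\lambda_0=\ln\frac32-1<0$, so Theorem~\ref{thm:poly}(iii) applies with $\Op=\T_M=\emptyset$ and $\Z=\{0\}$.

\smallskip\noindent\textbf{Optimality of the rate.} For $t\in[0,1]$, let $P_t$ have density proportional to $d^t$ on $\D$. Under $P_t$, $\ln d$ equals $\ln\frac32$ minus an exponential variable of rate $1+t$. Hence $\sup_{k\ge0}\sum_{i<k}\ln d_i$ has the law of the stationary waiting time of an M/D/1 queue with load $(1+t)\ln\frac32<1$. This waiting time is positive with probability equal to the load \cite{asmussen}, so the risk at $x=1$ is $(1+t)\ln\frac32$.

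Also, $\mathrm{KL}(P\|P_t)=t-\ln(1+t)\le t^2/2$. For $t=1/(2\sqrt M)$, Pinsker's inequality shows that the two sample laws are within $1/4$ in total variation. Soundness under $P_t$ therefore forces every sound procedure to satisfy, under $P$,
\[
V(1)-L(1)\ge t\ln\tfrac32\ge\frac1{5\sqrt M}\qquad\text{with probability at least }\tfrac34-\delta.
\]
\end{example}

\begin{example}\label{ex:imposs}
Let $x_{k+1}=x_k+d_kx_k^2$ and $\X=[-\frac12,\frac12]$, with $P$ uniform on $\D=[-1,1]$. The function $\min\{1,2|x|\}$ is a $\{P\}$-barrier, so $V(x)\ge1-2|x|$. Assumption~\ref{as:steer} holds with $\Op=\emptyset$ and $\Z=\{0\}$. Since $A_0\equiv1$, the only part of Assumption~\ref{as:nondeg} that fails is condition (c) of Definition~\ref{def:nondeg}.

For $t\in(0,1)$, let $P_t$ have density $(1+td)/2$. A safe trajectory from $x>0$ stays positive and, by Lemma~\ref{lem:steer}(b), almost surely tends to $0$. But
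\[
\frac1{x_{k+1}}=\frac1{x_k}-\frac{d_k}{1+d_kx_k},
\]
so under $P_t$ the law of large numbers would give $1/(kx_k)\to-t/3<0$. Hence the safety probability under $P_t$ vanishes on $(0,\frac12]$. As $t\to0$, the sample laws converge in total variation. Thus, for every $M$, every sound procedure returns $L\equiv0$ on $(0,\frac12]$ with probability at least $1-\delta$ under $P$.
\end{example}

\section{Conclusion}

Under Assumptions~\ref{as:steer} and~\ref{as:nondeg}, disturbance samples can certify the safety of trajectories that never enter a robust invariant set. For polynomial systems with exhaustive targets, the certified bound converges to $V$ everywhere, and the rate is near-optimal when the exponents are negative. Example~\ref{ex:imposs} shows that some nondegeneracy is necessary. We have not obtained rates in the presence of non-attracting equilibria, and we leave open the extension from equilibria to invariant manifolds.

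\begin{thebibliography}{99}
\bibitem{wox} Wu, T., Ong, C.-H.L., Xue, B.: PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions. arXiv:2611.28676 (2026)
\bibitem{kushner} Kushner, H.J.: Stochastic Stability and Control. Academic Press (1967)
\bibitem{prajna} Prajna, S., Jadbabaie, A., Pappas, G.J.: A framework for worst-case and stochastic safety verification using barrier certificates. IEEE Trans. Autom. Control 52 (2007)
\bibitem{tkachev} Tkachev, I., Abate, A.: Characterization and computation of infinite-horizon specifications over Markov processes. Theor. Comput. Sci. 515 (2014)
\bibitem{xueong} Xue, B., Ong, C.-H.L.: Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318 (2026)
\bibitem{mathiesen} Mathiesen, F.B., et al.: A data-driven approach for safety quantification of non-linear stochastic systems with unknown additive noise distribution. arXiv:2410.06662 (2024)
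\bibitem{wwox} Wu, T., Wagner, D., Ong, C.-H.L., Xue, B.: PAC finite-time safety guarantees for stochastic systems with unknown disturbance distributions. arXiv:2603.01918 (2026)
\bibitem{chen} Chen, Y., Li, Y., Li, S., Yin, X.: Distributionally robust control synthesis for stochastic systems with safety and reach-avoid specifications. arXiv:2501.03137 (2025)
\bibitem{gracia} Gracia, I., Laurenti, L., Mazo, M., Abate, A., Lahijanian, M.: Temporal logic control for nonlinear stochastic systems under unknown disturbances. arXiv:2412.11343 (2024)
\bibitem{gl} Gracia, I., Lahijanian, M.: On the optimality of uncertain MDP abstractions. arXiv:2604.13377 (2026)
\bibitem{zs} Zhang, Z., Soudjani, S.: Non-parametric formal synthesis of unknown stochastic systems: asymptotic convergence guarantees. arXiv:2609.06206 (2026)
\bibitem{ismdp} Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction. arXiv:2612.20254 (2026)
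\bibitem{younes} Younes, H.L.S., Simmons, R.G.: Probabilistic verification of discrete event systems using acceptance sampling. In: CAV (2002)
\bibitem{khas} Khasminskii, R.: Stochastic Stability of Differential Equations, 2nd edn. Springer (2012)
\bibitem{bs} Baxendale, P.H., Stroock, D.W.: Large deviations and stochastic flows of diffeomorphisms. Probab. Theory Relat. Fields 80 (1988)
\bibitem{bax} Baxendale, P.H.: Invariant measures for nonlinear stochastic differential equations. In: Lyapunov Exponents, Lecture Notes in Math. 1486. Springer (1991)
\bibitem{lamperti} Lamperti, J.: Criteria for the recurrence or transience of stochastic process I. J. Math. Anal. Appl. 1 (1960)
\bibitem{sumi} Sumi, H.: Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. arXiv:1608.05230 (2016)
\bibitem{donoho} Donoho, D.L.: One-sided inference about functionals of a density. Ann. Statist. 16 (1988)
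\bibitem{fk} Furstenberg, H., Kesten, H.: Products of random matrices. Ann. Math. Statist. 31 (1960)
\bibitem{asmussen} Asmussen, S.: Applied Probability and Queues, 2nd edn. Springer (2003)
\bibitem{cg08} Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. 19 (2008)
\bibitem{cg} Campi, M.C., Garatti, S.: Introduction to the Scenario Approach. SIAM (2018)
\bibitem{bbl} Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9 (2005)
\bibitem{gj} Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. 18 (1995)
\bibitem{bl} Bougerol, P., Lacroix, J.: Products of Random Matrices with Applications to Schr\"odinger Operators. Birkh\"auser (1985)
\bibitem{gm} Goldsheid, I.Ya., Margulis, G.A.: Lyapunov indices of a product of random matrices. Russian Math. Surveys 44 (1989)
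\bibitem{bq} Benoist, Y., Quint, J.-F.: Random Walks on Reductive Groups. Springer (2016)
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Results Used from the Literature}

\begin{description}
\item[(F1)] Consider a feasible convex scenario program in $m$ variables whose solution is made unique by a convex tie-break. The probability that the violation probability of the solution exceeds $\epsilon$ is at most $\sum_{i<m}\binom Mi\epsilon^i(1-\epsilon)^{M-i}$ \cite{cg08,cg}.
\item[(F2)] Let a class of sets have growth function $\Pi$, and let $\widehat\mu$ be the empirical law of $J$ i.i.d.\ draws from $\mu$. With probability at least $1-\delta'$, every set $A$ of the class satisfies
\[
\big|\sqrt{\mu(A)}-\sqrt{\widehat\mu(A)}\big|\le2\sqrt{(\ln\Pi(2J)+\ln(8/\delta'))/J}.
\]
This follows from the two relative deviation bounds in \cite[Theorem~5.1]{bbl}. Our classes have finitely many real parameters and jointly Borel indicators, so these events are universally measurable.
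\item[(F3)] Any $t$ real polynomials of degree at most $D\ge1$ in $\nu$ variables realize at most $(8eDt)^\nu$ sign patterns in $\{-,0,+\}^t$. This is Warren's bound; see \cite{gj}.
\item[(F4)] Let $G_k$ be a product of $k$ i.i.d.\ copies of an invertible matrix $A$ with $\E\max\{\|A\|,\|A^{-1}\|\}^\alpha<\infty$ for some $\alpha>0$. Suppose that the support generates a semigroup satisfying (a) and (b) of Definition~\ref{def:nondeg}. Then $k^{-1}\E\ln|G_ku|$ tends to the Lyapunov exponent for every $u\ne0$. For all small $\beta>0$, there are $C$ and $\vartheta<1$ with
\[
\E[\sin^\beta\angle(G_ku,G_kv)]\le C\vartheta^k\sin^\beta\angle(u,v)\quad\text{for all }k\text{ and }u,v\neq0.
\]
These are theorems of Furstenberg and Le Page \cite[Part~A, Chapters~III and~V]{bl}. For $n=1$ they are trivial.
\item[(F5)] If no nonzero polynomial vanishes identically on a semigroup $\Gamma\subseteq\mathrm{GL}_n(\R)$, then $\Gamma$ satisfies (b) \cite{gm}, \cite[Chapter~6]{bq}.
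\end{description}

\subsection{Proofs of Lemma~\ref{lem:repel} and Theorem~\ref{thm:fate}}\label{app:fate}

\begin{lemma}\label{lem:steer}
(a) Suppose that every point of a compact set $F$ can be steered into an open set $U$. Then there are $k_0\ge1$, $p_0>0$ and a compact $U'\subseteq U$ such that, from every $x\in F$, the trajectory enters $U'$ within $k_0$ steps with probability at least $p_0$.

(b) Under Assumption~\ref{as:steer}, almost every trajectory enters $\Op\cup\X^c$ or converges to a point of $\Z$.
\end{lemma}
\begin{proof}
(a) For $x\in F$, choose a steering sequence and a closed ball in $U$ centered at its endpoint. By continuity, all nearby sequences take all nearby states into this ball. These sequences have positive probability because $P$ has full support. Take a finite subcover of $F$, and let $U'$ be the union of the corresponding balls.

(b) Let $\mathcal E$ be the event that $\Op\cup\X^c$ is never entered. For $a>0$, apply (a) to $F_a=\{x\in\X\mid\dist(x,\Z)\ge a\}$, where $F_a=\X$ if $\Z=\emptyset$. Whenever $x_k\in F_a$, the conditional probability of $\mathcal E$ given the past is at most $1-p_0$. By L\'evy's zero-one law, this conditional probability tends to $1$ almost surely on $\mathcal E$. So, almost surely on $\mathcal E$, each $F_{1/j}$ is visited finitely often. If $\Z=\emptyset$, then $\mathcal E$ is null. Otherwise $\dist(x_k,\Z)\to0$ almost surely on $\mathcal E$. Near $z\in\Z$ we have $|f(x,d)-z|\le(\Lambda+cr_0)|x-z|$, so the nearest point of $\Z$ is eventually constant. \qed
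\end{proof}

\begin{proof}[of Lemma~\ref{lem:repel}]
Take $z=0$ and write $A=A_0(d)$ and $\lambda=\lambda_0\ge0$. By continuity and full support, the support of the law of $A$ in $\mathrm{GL}_n(\R)$ generates $\Gamma$. Fix $\beta\le\min\{\alpha,1\}$ as in (F4).

\smallskip\noindent\emph{Step 1: a corrected logarithm.} For $u\ne0$, put $\chi(u)=\E\ln(|Au|/|u|)$, which depends only on the line through $u$. For unit vectors $u,v$,
\[
\big|\ln|Au|-\ln|Av|\big|\le\ln(1+\Lambda\|A^{-1}\||u-v|)\le\beta^{-1}(\Lambda\|A^{-1}\||u-v|)^\beta.
\]
So $\chi$ is $\beta$-H\"older on lines. By (F4), the H\"older constants of
\[
\chi_k(u):=\E\chi(G_ku)=\E\ln|G_{k+1}u|-\E\ln|G_ku|
\]
decay geometrically. The intervals $[\min\chi_k,\max\chi_k]$ are nested, so they shrink geometrically to a point. Ces\`aro averaging and (F4) identify this point as $\lambda$. Hence $\psi=\sum_{k\ge0}(\chi_k-\lambda)$ is bounded and $\beta$-H\"older on lines, and $\E\psi(Au)=\psi(u)-\chi(u)+\lambda$. Define
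\[
\ell(x)=-\ln|x|-\psi(x),\qquad\ell(0)=\infty.
\]
Then $\E\ell(Ax)=\ell(x)-\lambda$ for $x\ne0$.

\smallskip\noindent\emph{Step 2: uniform fluctuation.} Put $\xi_N(u)=\ell(u)-\ell(G_Nu)$. It depends only on the line through $u$, and its mean is $N\lambda\ge0$. We claim that, for some $N$,
\begin{equation}\label{eq:fluct}
v_0:=\min_{|u|=1}\E\min\{\xi_N(u)^2,1\}>0.
\end{equation}
The expectation is continuous in $u$. It therefore suffices to show that one of the compact sets $Y_N=\{u\mid|u|=1,\ \xi_N(u)=0\text{ a.s.}\}$ is empty. If $\lambda>0$, then $Y_1=\emptyset$.

If $\lambda=0$, then $(\xi_N(u))_N$ is a martingale, so $Y_{N+1}\subseteq Y_N$. Suppose that no $Y_N$ is empty, and take $u$ in their intersection. By continuity and full support, $\ell(Gu)=\ell(u)$ for all $G\in\Gamma$. Thus $|Gu|$ is bounded above and away from zero on $\Gamma$. The vectors with bounded $\Gamma$-orbit form a nonzero invariant subspace, which is $\R^n$ by (a). So every $G\in\Gamma$ has spectral radius at most $1$. Since $G^ku\not\to0$, the spectral radius equals $1$. This contradicts (c) and proves \eqref{eq:fluct}. Fix such an $N$.

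\smallskip\noindent\emph{Step 3: a family of supermartingales.} For small $x=x_0\neq0$ and all disturbances, $|x_N|\le C|x|$ and $|x_N-G_Nx|\le C|x|^2$. Hence there is a constant $b\ge0$ such that $\ell(x_N)$ and $\ell(G_Nx)$ are both at least $\ell(x)-b$. By Markov's inequality, $\|G_N^{-1}\|>|x|^{-1/2}$ has probability at most $C|x|^{\alpha/2}$. Outside this event, $|G_Nx|\ge|x|^{3/2}$. Then $|x_N-G_Nx|\le C|x|^{1/2}|G_Nx|$, which gives $|\ell(x_N)-\ell(G_Nx)|\le C|x|^{\beta/2}$.

For $t\in(0,1]$, put $v_t(y)=ty-1/y$ and $w_t=\min\{1,v_t\}$, with $w_t(\infty)=1$. On $[2,\infty)$, the function $w_t$ is $2$-Lipschitz and takes values in $[-\frac12,1]$. Write $y=\ell(x)$ and $\xi=\xi_N(x)$. For large $y$, the preceding estimates give
\begin{equation}\label{eq:nonlin}
\E w_t(\ell(x_N))\le\E w_t(y-\xi)+Ce^{-\beta y/2},
\end{equation}
with $C$ independent of $t$. We also have the identity
\[
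v_t(y-\xi)=v_t(y)-\Big(t+\frac1{y^2}\Big)\xi-\frac{\xi^2}{y^2(y-\xi)}.
\]
Here $y-\xi\ge2$ and $\xi^2/(y-\xi)\ge\xi^2/(y+|\xi|)\ge\min\{\xi^2,1\}/(2y)$. Since $\E\xi\ge0$, \eqref{eq:fluct} yields
\[
\E w_t(y-\xi)\le\E v_t(y-\xi)\le v_t(y)-\frac{v_0}{2y^3}.
\]
For large $y$, the last term outweighs the error in \eqref{eq:nonlin}. Using also $w_t\le1$, we obtain $y_0\ge b+2$, independent of $t$, such that
\begin{equation}\label{eq:super}
\E w_t(\ell(x_N))\le w_t(\ell(x))\qquad\text{whenever }\ell(x)\ge y_0.
\end{equation}
This holds trivially at $x=0$.

\smallskip\noindent\emph{Step 4: conclusion.} Start from $x\ne0$ with $\ell(x)\ge y_0$, and stop the process $w_t(\ell(x_{jN}))$, $j\in\mathbb N$, when $\ell(x_{jN})<y_0$. By \eqref{eq:super}, the stopped process is a supermartingale with values in $[-\frac12,1]$. Let $\pi$ be the probability that $\ell(x_k)\ge y_0$ for all $k$ and $x_k\to0$. On that event the process tends to $1$, so $\pi-\frac12(1-\pi)\le t\ell(x)$. Letting $t\to0$ gives $\pi\le\frac13$.

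Now take any initial state. Let $\mathcal E_j$ be the event that $x_k\to0$ and $y_0\le\ell(x_k)<\infty$ for all $k\ge j$. By the Markov property, its conditional probability at any time $k\ge j$ is at most $\frac13$. L\'evy's zero-one law shows that $\mathcal E_j$ is null. The event in the lemma is contained in $\bigcup_j\mathcal E_j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fate}]
By Lemma~\ref{lem:steer}(b), almost every safe trajectory that avoids $\Op\cup\Z$ converges to some $z\in\Z$. Lemma~\ref{lem:repel} excludes $\lambda_z\ge0$. \qed
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:collapse}, Lemma~\ref{lem:local} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[of Proposition~\ref{prop:collapse}]
Some sequence of $k$ disturbances steers $x$ into the open set $\X^c$. So does every sequence in a product $U_1\times\dots\times U_k$ of nonempty relatively open subsets of $\D$. With probability at least $1-\sum_i(1-P(U_i))^M$, every $U_i$ contains a sample. By the constraints on $h$, each sampled disturbance maps $\mathbb S\cup\{y\in\X\mid h(y)>0\}$ into itself. On the above event, $x$ cannot belong to this set, so $\Lsc(x)=0$. \qed
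\end{proof}

We shall use the following observation. If $F$ is compact and $g$ is continuous on $F\times\D$, then
\begin{equation}\label{eq:equi}
\sup_{x\in F}|\E_Qg(x,d)-\E_Pg(x,d)|\to0\qquad\text{as }\|Q-P\|_\Box\to0.
\end{equation}
To see this, cover $\D$ by finitely many small disjoint boxes and use the uniform continuity of $g$.

\begin{proof}[of Lemma~\ref{lem:local}]
Take $z=0$, put $s=1/N$, and define $W(x)=\sum_{k=0}^{N-1}\E|G_kx|^s$. This function is homogeneous of degree $s$ and satisfies $|x|^s\le W(x)\le N\Lambda|x|^s$. Since $s\le1$, it is subadditive, so $|W(x)-W(y)|\le N\Lambda|x-y|^s$. Telescoping gives
\[
\E W(A_0(d)x)=W(x)-|x|^s+\E|G_Nx|^s\le W(x)-3\kappa N\Lambda|x|^s.
\]
Apply \eqref{eq:equi} on the unit sphere and use homogeneity. This gives $\zeta>0$ such that replacing $P$ by any $Q$ with $\|Q-P\|_\Box\le\zeta$ in the outer expectation costs at most $\kappa N\Lambda|x|^s$. For $|x|\le r$, replacing $A_0(d)x$ by $f(x,d)$ costs at most $N\Lambda(cr)^s|x|^s\le\kappa N\Lambda|x|^s$. Therefore
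\[
\E_QW(f(x,d))\le W(x)-\kappa N\Lambda|x|^s\le(1-\kappa)W(x)\qquad(|x|\le r).
\]
Set $B_z=\min\{1,W/r^s\}$. Then \eqref{eq:size} holds. If $B_z(x)<1$, then $|x|<r$, which gives $x\in\X$ and \eqref{eq:contract}. Finally, $\E\|G_N\|^{1/N}\to e^{\lambda_z}$ by bounded convergence. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(i) We show that $1-\Lsc$ is a $\Q_M$-barrier. The inequality is clear on $\mathbb S$ and where $\Lsc=0$. Let $x\in\X\setminus\mathbb S$ with $h(x)>0$, let $d\in\mathbb G$, and put $y=f(x,d)$. Then $h(y)\ge\gamma h(x)>0$, so $y\in\X$. Either $y\in\mathbb S$ or $K(y)\le K(x)-1$. In both cases $\Lsc(y)\ge(1-\epsilon)^{K(x)-1}$. Since $Q(\mathbb G)\ge1-\epsilon$ for $Q\in\Q_M$, we get $\E_Q\Lsc(f(x,d))\ge\Lsc(x)$.

(ii) By (F1) and \eqref{eq:M}, the probability that $P(\mathbb G)<1-\epsilon$ is at most
\[
2^{m-1}\sum_{i=0}^M\binom Mi\Big(\frac\epsilon2\Big)^i(1-\epsilon)^{M-i}=2^{m-1}\Big(1-\frac\epsilon2\Big)^M\le2^{m-1}e^{-m}\delta\le\frac\delta2.
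\]
Boxes satisfy $\Pi(2M)\le(2M+1)^{2q}$, and $|a-a'|\le2|\sqrt a-\sqrt{a'}|$ on $[0,1]$. So (F2) gives $\|P-\widehat P_M\|_\Box\le\eta_M^\Box$ with probability at least $1-\delta/2$. Thus $P\in\Q_M$ with probability at least $1-\delta$. In that case every $\Q_M$-barrier is at least $R$.

(iii) Let $\Q'_M=\{Q\mid\|Q-P\|_\Box\le2\eta_M^\Box\}$ and define
\[
e_M(x)=\inf\{B(x)\mid B\text{ is a }\Q'_M\text{-barrier}\}-R(x).
\]
If $P\in\Q_M$, then $\Q_M\subseteq\Q_M'$, so $V-L_M\le e_M$.

Fix $x\in\X$ and $a\in(0,1)$. Let $\mathcal E$ be the event that the trajectory stays in $\inte\X$ forever and avoids $\Z\setminus\Z_-$. The difference $V(x)-\PP_x[\mathcal E]$ is at most the right side of \eqref{eq:limit}. It therefore suffices to construct $B$ with $B(x)\le1-\PP_x[\mathcal E]+3a$ that is a $\Q_M'$-barrier for all large $M$.

For $z\in\Z_-$, take $B_z$ from Lemma~\ref{lem:local}, and put $b_0=\min_{z\in\Z_-}B_z$. The function $b_1=\min\{b_0,1-1_{\Sm}\}$ is a $\Q'_M$-barrier for large $M$. For $j\ge1$, define the continuous functions
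\[
\omega=\min\{1,j\dist(\cdot,\X^c)\},\qquad g_0=\min\big\{b_0,\max\{0,1-j\dist(\cdot,\Op^c)\}\big\}.
\]
Then $g_0\ge b_1$. By Theorem~\ref{thm:fate}, almost every trajectory in $\mathcal E$ enters $\Op\cup\{b_0<a\}$. Hence, for large $j$ and $K$, the event
\[
\mathcal H_K=\{\exists\tau\le K:\ g_0(x_\tau)\le a\text{ and }\omega(x_i)=1\text{ for all }i<\tau\}
\]
has probability at least $\PP_x[\mathcal E]-a$. Fix such $j$ and $K\ge1$, and define continuous functions with values in $[0,1]$ by
\[
g_{k+1}(y)=\min\big\{g_0(y),\ 1-\omega(y)+\omega(y)\E_Pg_k(f(y,d))\big\}.
\]
Induction on $k$ and the Markov property give $1-g_k(y)\ge(1-a)\PP_y[\mathcal H_k]$. In particular, $g_K(x)\le1-\PP_x[\mathcal E]+2a$. Set
\[
B=\min\Big\{b_1,\ \min_{0\le k\le K}\big(g_k+ka/K\big)\Big\}.
\]
Then $B(x)\le1-\PP_x[\mathcal E]+3a$, and $B=1$ on $\X^c$.

By \eqref{eq:equi}, for large $M$ we have $\E_Qg_k(f(y,d))\le\E_Pg_k(f(y,d))+a/K$ for all $y\in\X$, $k<K$ and $Q\in\Q'_M$. Let $y\in\X$. If $B(y)=b_1(y)$, the barrier inequality at $y$ follows from $B\le b_1$. Otherwise $B(y)=g_k(y)+ka/K<b_1(y)\le g_0(y)$ for some $k$. This forces $k\ge1$ and $g_k(y)\ge\E_Pg_{k-1}(f(y,d))$. Hence
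\[
\E_QB(f(y,d))\le\E_Qg_{k-1}(f(y,d))+\frac{(k-1)a}K\le g_k(y)+\frac{ka}K=B(y).
\]
So $B$ is a $\Q'_M$-barrier. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

\emph{The good event.} The variables $\|G_N\|^{1/N}$ lie in $[0,\Lambda]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, all $z$ and $N$ satisfy
\begin{equation}\label{eq:hoeff}
0\le\widehat\theta_{z,N}-\E\|G_N\|^{1/N}\le2\Lambda\sqrt{\ln(4M|\Z|/\delta)/(2J_N)}.
\end{equation}

For fixed $K$, consider the sets of failing blocks in $\D^K$ as the $\nu$ parameters $(x,(\rho_z)_{z\in\Z})$ range over all values. Whether a given block fails is determined by the signs of at most $(K+1)(p+\nu)$ polynomials of degree at most $\Delta^{K+1}$ in these parameters. By (F3),
\[
\Pi(2J_K)\le\big(16eM(K+1)(p+\nu)\Delta^{K+1}\big)^\nu.
\]
Let $R_K(x)$ be the probability that a fresh block fails from $x$. Apply (F2) with $\delta'=\delta/(2M)$. With probability at least $1-\delta/2$,
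\begin{equation}\label{eq:vc}
\Big|\sqrt{R_K(x)}-\sqrt{\widehat R_K(x)}\Big|\le\eta_K\qquad\text{for all }K,\ x\text{ and all radii}.
\end{equation}
This covers the radii chosen from the data. From now on, assume \eqref{eq:hoeff} and \eqref{eq:vc}.

\smallskip\noindent\emph{Part (i).} By \eqref{eq:hoeff}, Lemma~\ref{lem:local} applies with $\theta=\widehat\theta_{z,N}$ whenever this number is less than one. So \eqref{eq:size} gives $R\le1/M$ on each terminal ball of positive radius. Also $R=0$ on $\T_M\cup\Z$. The strong Markov property gives $R\le R_K+1/M$, and \eqref{eq:vc} yields $\widehat L_M\le V$.

\smallskip\noindent\emph{A bound on the error.} Let $u_K(x)=\PP_x[x_k\in\X\setminus\widehat\T\text{ for all }k\le K]$, with the samples held fixed. Then $R_K\le R+u_K$, so \eqref{eq:vc} gives
\begin{equation}\label{eq:oracle}
\sqrt{1-\widehat L_M(x)}\le\sqrt{R(x)}+\sqrt{u_K(x)}+2\eta_K+M^{-1/2}\qquad\text{for every }K.
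\end{equation}
Choose a power of two $N$ and $\theta<1$ with $\E\|G_N\|^{1/N}<\theta$ for all $z\in\Z_-$. Let $\kappa$, $r$ and $B_z$ be given by Lemma~\ref{lem:local}, and put $b_0=\min_{z\in\Z_-}B_z$. These choices do not depend on the samples. By \eqref{eq:hoeff}, there is $C_1$ such that $M\ge C_1\ln(2M/\delta)$ implies $N\le M$ and $\widehat\theta_{z,N}\le\theta$ for all $z\in\Z_-$. Then $\rho_z\ge r(N\Lambda M)^{-N}$ for these $z$, and \eqref{eq:size} gives
\begin{equation}\label{eq:floor}
b_0\ge\frac1{N\Lambda M}\qquad\text{outside }\widehat\T.
\end{equation}

\smallskip\noindent\emph{Part (ii).} Let $K$ be the largest power of two with $K\le M^{1/4}$. Then $\eta_K\to0$. By \eqref{eq:floor}, for large $M$ we have $u_K(x)\le\PP_x[\mathcal U_M]$, where
\[
\mathcal U_M=\Big\{x_k\in\X\setminus(\T_M\cup\Z)\text{ for all }k\le K,\ \ b_0(x_K)\ge\frac1{N\Lambda M}\Big\}.
\]
This event does not depend on the samples. A trajectory that leaves $\X$ or enters $\Op\cup\Z$ lies in $\mathcal U_M$ for only finitely many $M$, because the targets are exhaustive. By Theorem~\ref{thm:fate}, almost every other trajectory lies in one of the events
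\[
\mathcal C_{z,j}=\{B_z(x_i)<1\text{ for all }i\ge j\},\qquad z\in\Z_-,\ j\in\mathbb N.
\]
These events increase with $j$. Iterating \eqref{eq:contract} and applying Markov's inequality gives, for fixed $j$,
\[
\PP_x[\mathcal U_M\cap\mathcal C_{z,j}]\le N\Lambda M(1-\kappa)^{K-j}\to0.
\]
Letting first $M$ and then $j$ tend to infinity shows that $\PP_x[\mathcal U_M]\to0$. Now (ii) follows from \eqref{eq:oracle}.

\smallskip\noindent\emph{Part (iii).} Since $\Z=\Z_-$, every state of $\X$ can be steered into the open set $U=\Op\cup\X^c\cup\{b_0<\frac12\}$. Take $k_0,p_0,U'$ from Lemma~\ref{lem:steer}(a). The set $\Op'=U'\cap\X\cap\{b_0\ge\frac12\}$ is a compact subset of $\Op$, so it lies in $\T_M$ for large $M$.

Let $\tau$ be the first entrance time into $\Op'\cup\X^c$. By \eqref{eq:contract}, the process $\Phi_k=b_0(x_k)1_{\{\tau>k\}}$ is a supermartingale. Let $x\in\X$. If $b_0(x)<1$, then $\E\Phi_{k_0}\le\E\Phi_1\le(1-\kappa)b_0(x)$. If $b_0(x)=1$, stop the process on entering $U'$, where its value is at most $\frac12$. Optional stopping gives $\E\Phi_{k_0}\le1-p_0/2$.

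Thus $\E\Phi_{k_0}\le\vartheta b_0(x)$ on $\X$, with $\vartheta=\max\{1-\kappa,1-p_0/2\}<1$. By the Markov property, $\E\Phi_K\le\vartheta^{\lfloor K/k_0\rfloor}$. Together with \eqref{eq:floor}, this gives
\[
\sup_{x\in\X}u_K(x)\le N\Lambda M\vartheta^{\lfloor K/k_0\rfloor}.
\]
The right side is at most $1/M$ for a power of two $K=O(\ln M)$, and then $\eta_K=O(\ln(2M/\delta)/\sqrt M)$. So \eqref{eq:oracle} proves (iii) when $M$ exceeds both a fixed constant and $C_1\ln(2M/\delta)$. In the remaining cases, $\ln(2M/\delta)/\sqrt M$ is bounded below by a positive constant, and the claim is trivial for large $C$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

In case (i), put $\tilde x=(x,1)$ and $\Omega=\R^n$. In case (ii), put $\tilde x=x$ and $\Omega=\R^n\setminus\{0\}$. In both cases, $\tilde x\ne0$ on $\Omega$. Choose points $d^{i,j}\in\inte\D$, for $1\le i\le n+1$ and $0\le j<n$, with pairwise distinct first coordinates $t_{i,j}$. We write $t$ for the first coordinate of $d$.

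\smallskip\noindent\emph{Assumption~\ref{as:steer}.} Apply the disturbances $d^{i,0},\dots,d^{i,n-1}$ from $x_0=x$. Let $p_i(f,x)$ be the Jacobian determinant of $x_n$ with respect to their $n$ first coordinates. It is a polynomial in $x$ and the coefficients of $f$.

If $x\in\Sm$ and $p_i(f,x)\ne0$, then the states reachable from $x$ contain a nonempty open set, by the inverse function theorem. These states lie in $\Sm$, so $x$ can be steered into $\inte\Sm$. States outside $\Sm$ can be steered into $\X^c$. It thus suffices to show that the semi-algebraic set
\[
\mathcal B=\{f\mid\exists x\in\Omega:\ p_1(f,x)=\dots=p_{n+1}(f,x)=0\}
\]
is null. By Fubini's theorem, we may work on one affine slice $f=f_0+\Theta(t)\tilde x$. Here $f_0$ is arbitrary, and $\Theta$ ranges over the matrix polynomials of degree less than $2n(n+1)$.

By Hermite interpolation, the matrices $\Theta(t_{i,j})$ and $\Theta'(t_{i,j})$ form linear coordinates on the slice. For fixed $x\in\Omega$, the polynomial $p_i$ involves only the coordinates with index $i$. It is not identically zero, as we now check. Successively choose $\Theta(t_{i,j})$ to represent the map $\tilde x\mapsto c_jx$. For large $c_j$, the next state $x_{j+1}$ lies in $\Omega$ and the matrix $F_j=\partial_xf(x_j,d^{i,j})$ is invertible. Column $j$ of the Jacobian is
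\[
F_{n-1}\cdots F_{j+1}\big(\partial_tf_0(x_j,d^{i,j})+\Theta'(t_{i,j})\tilde x_j\big).
\]
Since $\tilde x_j\ne0$, this column can be made arbitrary by choosing $\Theta'(t_{i,j})$, without affecting the other columns.

The $n+1$ equations involve disjoint sets of coordinates. So for each $x\in\Omega$, they define a set of codimension at least $n+1$ in the slice. Since $\dim\Omega=n$, the semi-algebraic set of all solutions $(\Theta,x)$ has dimension smaller than that of the slice. Its projection to the slice is null. This proves (i), where Assumption~\ref{as:nondeg} is vacuous. It also proves Assumption~\ref{as:steer} in (ii), where $0$ is a smooth equilibrium by Taylor's theorem.

\smallskip\noindent\emph{Assumption~\ref{as:nondeg} in case (ii).} Let $A(d)=\partial_xf(0,d)$. By interpolation, the $n(n+1)$ matrices $A(d^{i,j})$ can be prescribed freely. They are therefore invertible for almost every $f$. For each $D$, consider the maps $f$ for which some nonzero polynomial of degree at most $D$ vanishes on all products of these matrices. This set is algebraic, since it is defined by the vanishing of minors.

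It is also a proper subset of $\mathcal F_0$. Indeed, prescribe the matrices to include $I+E_{11}$ and $I+E_{kl}$ for all $k\ne l$, where the $E_{kl}$ are the matrix units. The powers of each have the form $I+sE_{11}$ or $I+sE_{kl}$, for infinitely many $s$. A polynomial vanishing on all their products thus vanishes on all such products with arbitrary real parameters $s$. These products include $\mathrm{GL}_n(\R)$, so the polynomial is zero.

Taking the union over $D$, we find that for almost every $f$, no nonzero polynomial vanishes on $\Gamma$. Condition (b) follows from (F5). If (a) failed, take $u\ne0$ in the invariant union and nonzero linear forms $l_i$ vanishing on its subspaces. The nonzero polynomial $\prod_il_i(Gu)$ would then vanish on $\Gamma$. If (c) failed, every $G\in\Gamma$ would have eigenvalues $\mu,\bar\mu$ with $\mu\bar\mu=1$. The nonzero polynomial $\det(G\otimes G-I)$ would then vanish on $\Gamma$. Hence $0$ is nondegenerate.

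Finally, $\det A(\cdot)$ is a nonzero polynomial, so $|\det A(\cdot)|^{-\alpha}$ is locally integrable for small $\alpha>0$. On $\D$ we have $\|A(d)^{-1}\|\le C/|\det A(d)|$. The invertibility and moment conditions therefore hold for every $P$ with a bounded density. \qed

\end{document}
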